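\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{cond}{Condition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dis}{dist}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Nb}{\mathbb N}
\newcommand{\1}{\mathbf 1}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Necessary and Sufficient Condition for Asymptotic\\ Normality of Intrinsically Weighted Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider weighted sums of the marks of a stationary marked point process on $\R^d$. The marks are read off an independent random field of finite range, which may change with the observation window. For irregular point patterns, we show that such a sum is asymptotically normal, given the pattern, if and only if a sum of independent copies of one mark is. No moment of the marks, no mixing of the points and no growth of the variance is assumed. Irregularity is a condition on the atoms of the second moment measure. It holds for every ergodic pattern with a product density, and the equivalence fails for every ergodic pattern that violates it. As an application, we obtain the exact range of thresholds in the central limit theorem of Malinowski, Schlather and Zhang for mean excesses, and confidence intervals that remain valid without ergodicity. An example shows that the normalization in that theorem has to be changed.
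\end{abstract}

\section{Introduction}

Marked point processes (MPPs) describe values that are observed at random locations (e.g., \cite{DV}). A basic model with dependent marks is the random field model, in which the marks are the values of a random field that is independent of the locations. Even in this model, it is not obvious when an average of the marks is approximately normal.

As an example, take the large price changes in a sequence of trades. One averages the amounts by which they exceed a high threshold, counting each trade once for every other trade at a time lag in a given set. This estimator is a ratio of sums of the form
\begin{align}
S_T(X)=\sum_{t\in[0,T]^d}w(t)X(t). \label{sum}
\end{align}
The weights $w(t)$ are determined by the point pattern. The field $X$ depends on $T$, because the threshold grows with the window.

Malinowski, Schlather and Zhang \cite[Sec.~4.1]{MSZ} state a central limit theorem (CLT) for this estimator. They consider an ergodic process on the line with a minimum distance between points, and a field of finite range. They require four moments of the excesses, and they tie the threshold to the speed of convergence in the ergodic theorem. The closest other results fall into three groups.

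\begin{itemize}
\item \emph{Randomly sampled fields:} Poisson sampling is treated in \cite{Karr} and, for stable limits, in \cite{MP}. Strongly mixing locations and fields are treated in \cite{Pawlas}, and moving average fields on subsets of a lattice in \cite{Berger}.
\item \emph{General MPPs:} CLTs under mixing or decay of correlations are given in \cite{HLS} and, most recently, in \cite{BYY,CXY}. These papers allow forms of dependence that we do not cover. Their conditions are sufficient ones. In \cite{BYY,CXY} they include moments of order above two and a lower bound for the growth of the variance.
\item \emph{Arrays of $m$-dependent variables:} Janson \cite{Janson21}, extending Orey \cite{Orey}, shows that Lindeberg's condition is sufficient when it is formulated with the variance of the whole sum. Error bounds in terms of that variance are given in \cite{CS} and, for self-normalized sums with four moments, in \cite{CSZ}.
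\end{itemize}

For general $m$-dependent arrays, no condition on the law of a single term can be both necessary and sufficient. If $X(t)=\zeta(t)+\eta(t)-\eta(t-1)$ is summed over the integers, then $\eta$ may dominate each term and yet leave almost no trace in the sum; see \cite{Janson15} and \cite[Ex.~5.1]{Janson21}.

We show that such cancellation is a property of the point pattern, and we determine the patterns that admit it. For all other patterns, which we call irregular, the classical criterion for independent summands is necessary and sufficient for asymptotic normality of \eqref{sum}. The new parts are the necessity, a lower bound for the variance that is uniform over all fields of a given range, and the exact condition on the pattern. Given the variance bound, sufficiency follows from \cite{CS} by truncation. The main tool is a deconvolution formula: within any prescribed distance of the origin, a suitable finite linear combination of translates of an irregular pattern consists of a single point.

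Section~\ref{sec:model} sets up the model, and Section~\ref{sec:irr} introduces irregular patterns. The limit theorems are stated in Section~\ref{sec:limit}. Section~\ref{sec:exc} applies them to threshold exceedances and compares them with \cite{MSZ}, and Section~\ref{sec:disc} discusses their scope. The deconvolution formula and the longer proofs are in the appendix.

\section{Weighted mark sums in the random field model}\label{sec:model}

We write $|\cdot|$ for the maximum norm and $\nu$ for Lebesgue measure on $\R^d$. Let $B_r=[-r,r]^d$, and $Q_k=k+[0,1)^d$ for $k\in\Z^d$. The parameter $T$ runs through an arbitrary fixed sequence increasing to infinity, and $W=[0,T]^d$, $v=T^d$.

Let $\Phi=\{(t_i,Y(t_i),z_i):i\in\Nb\}$ be an MPP, where $\{(t_i,z_i)\}$ is stationary and simple, $z_i\ge0$, and $Y$ is an independent random field. The first- and second-order weighted means of \cite{MSZ} correspond to the weights
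\begin{align}
w(t_i)=z_i\qquad\text{and}\qquad w(t_i)=z_i\,\#\{j\ne i:\dis(t_j-t_i)\in I\}, \label{weights}
\end{align}
with $w=0$ elsewhere. Here $I\subset\R$ is a bounded Borel set, and $\dis(x)$ is $x$ for $d=1$ and the Euclidean norm of $x$ for $d>1$. Only the following properties of $w$ are used.

\begin{cond}[Weighted pattern]\label{cond:w}
The random measure $\xi=\sum_t w(t)\delta_t$ is stationary and a.s.\ non-zero. Its support $\Lambda$ is locally finite, and
\[
\E\bigl[\xi(Q_0)^2+\#(\Lambda\cap Q_0)\bigr]<\infty .
\]
\end{cond}

We put $\lambda=\E\xi(Q_0)$ and define the locally finite measure
\[
\gamma(B)=\E\sum_{s\in Q_0}\sum_t w(s)w(t)\1_B(t-s).
\]
This is the reduced second moment measure of $\xi$, including the diagonal.

\begin{cond}[Fields of finite range]\label{cond:X}
All random fields are real-valued, jointly measurable, strictly stationary and independent of $\xi$. A field has \emph{range} $h\in\Nb$ if its restrictions to any two finite sets at distance greater than $h$ are independent. An \emph{array} is a family $(X_T)$ of fields with a common range $h$.
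\end{cond}

The model of \cite{MSZ} is formulated with a covariance of finite range. The proof there uses independence beyond that range, which is what we assume.

The fields and $\xi$ are defined on a product space. We write $\P_\xi$, $\E_\xi$ and $\Var_\xi$ when the realization of $\xi$ is held fixed. In probabilities and moments, a field without an argument stands for its value at the origin. For fields of range $h$ we use the variance estimator
\[
\hat V_T(X)=\sum_{s,t\in W,\ |s-t|\le h}w(s)w(t)X(s)X(t).
\]
Quotients whose denominator is zero or undefined are set to zero.

\section{Irregular patterns}\label{sec:irr}

\begin{defn}\label{def:irr}
An ergodic $\xi$ is \emph{irregular} if for every $L\in\Nb$ there is $c_L>0$ such that
\begin{align}
\sum_{s,s'\in F}a_sa_{s'}\,\gamma(\{s-s'\})\ \ge\ c_L\sum_{s\in F}a_s^2 \label{irr}
\end{align}
for all finite $F\subset B_L$ and all $a\in\R^F$.
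\end{defn}

Only the atoms of $\gamma$ enter this definition, and $\gamma(\{0\})$ is always positive.

\begin{ex}
If the locations have a second-order product density, then $\gamma$ has no atom outside the origin, and \eqref{irr} holds with $c_L=\gamma(\{0\})$. So every ergodic pattern with a product density is irregular, however strong its dependence is.

Atoms are allowed, too. Take a uniformly shifted copy of $\Z^d$ with unit weights, and retain its points independently with probability $q\in(0,1)$. Then $\gamma(\{x\})=q(1-q)\1_{x=0}+q^2\1_{\Z^d}(x)$, and \eqref{irr} holds with $c_L=q(1-q)$.
\end{ex}

On the line, the exceptions can be described. The following auxiliary result is a stationary counterpart of the periodicity theorem for tilings by a compactly supported function \cite{LM,KL}. It is proved in Appendix~\ref{app:C}.

\begin{prop}\label{prop:line}
Let $d=1$ and let $\xi$ be ergodic. If $\xi$ is not irregular, then $\Lambda$ is a.s.\ contained in a finite union of arithmetic progressions. If $w$ is integer-valued, then $\xi$ fails to be irregular if and only if $w$ is a.s.\ a finite sum of periodic functions.
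\end{prop}

The CLT of \cite{MSZ} has $z_i=1$, so the second statement applies to it.

\section{Limit theorems for weighted mark sums}\label{sec:limit}

\subsection{The ergodic case}

For an array $(X_T)$ and constants $b_T>0$, consider the conditions
\begin{equation}
\begin{gathered}
v\,\P(|X_T|>\eps b_T)\to0\quad\text{for all }\eps>0,\\
\frac{v}{b_T}\E\bigl[X_T;|X_T|\le b_T\bigr]\to0,\qquad
\frac{v}{b_T^2}\E\bigl[X_T^2;|X_T|\le b_T\bigr]\to1 .
\end{gathered}\label{levy}
\end{equation}
This is the classical criterion for a sum of $\lceil v\rceil$ \emph{independent} copies of $X_T(0)/b_T$ to converge to $\NN(0,1)$ \cite[Chap.~5]{Kallenberg}. It involves neither the pattern nor the dependence within the field.

\begin{thm}[Criterion for asymptotic normality]\label{thm:main}
Assume Conditions~\ref{cond:w} and~\ref{cond:X}, and let $\xi$ be ergodic.
\begin{enumerate}[(a)]
\item Let $\xi$ be irregular. For every $h$ there are constants $0<c\le C<\infty$ and an a.s.\ finite $T_0(\xi)$ such that
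\begin{align}
c\,v\Var Z\ \le\ \Var_\xi S_T(Z)\ \le\ C\,v\Var Z \label{var}
\end{align}
for all $T\ge T_0$ and all square-integrable fields $Z$ of range $h$.
\item Let $\xi$ be irregular. For every array $(X_T)$, the following are equivalent.
\begin{enumerate}[(i)]
\item There are constants $b_T$ that satisfy \eqref{levy}.
\item For almost every realization of $\xi$ there are $\beta_T>0$ such that $S_T(X_T)/\beta_T\Rightarrow\NN(0,1)$ under $\P_\xi$.
\item Such $\beta_T$ exist for a set of realizations of positive probability.
\end{enumerate}
In this case $\beta_T/b_T$ is a.s.\ bounded away from $0$ and $\infty$, and
\[
S_T(X_T)\big/\sqrt{\hat V_T(X_T)}\ \Rightarrow\ \NN(0,1)
\]
under almost every $\P_\xi$, hence also unconditionally.
\item If $\xi$ is not irregular, then the lower bound in \eqref{var} fails for some $h$, and there is an array that satisfies (i) but not (iii).
\end{enumerate}
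\end{thm}

For normalization by the conditional standard deviation, the criterion takes the Lindeberg--Feller form. It is then necessary even for unconditional convergence.

\begin{thm}[Lindeberg--Feller theorem]\label{thm:LF}
Let $\xi$ be ergodic and irregular. Let $(X_T)$ be a centered array with $\sigma_T^2=\Var X_T\in(0,\infty)$, and put $V_T=\Var_\xi S_T(X_T)$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\sigma_T^{-2}\E[X_T^2;|X_T|>\eps\sigma_T\sqrt v]\to0$ for all $\eps>0$.
\item $S_T(X_T)/\sqrt{V_T}\Rightarrow\NN(0,1)$ under almost every $\P_\xi$.
\item $S_T(X_T)/\sqrt{V_T}\Rightarrow\NN(0,1)$ unconditionally.
\end{enumerate}
\end{thm}

Both theorems are proved in Appendix~\ref{app:B}.

\subsection{The non-ergodic case}

The law of a stationary $\xi$ is a mixture of ergodic laws \cite{Farrell}, which we call its components. Since \eqref{levy} does not refer to $\xi$, one criterion serves for all of them.

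\begin{prop}\label{prop:nonerg}
Suppose that almost every component of $\xi$ satisfies Condition~\ref{cond:w} and is irregular. Then Theorem~\ref{thm:main}(b) remains valid.
\end{prop}
\begin{proof}
Assume (i). The proof of Theorem~\ref{thm:main} uses $\beta_T^2=\Var_\xi S_T(X_T\1_{|X_T|\le b_T})$. With this choice, the realizations for which the assertions hold form a Borel set. It has probability one under almost every component, hence under the mixture. Conversely, a set of positive probability has positive probability under some irregular component satisfying Condition~\ref{cond:w}. So (iii) implies (i).
\end{proof}

\subsection{Remarks}

\begin{rem}
The hypothesis of Proposition~\ref{prop:nonerg} has to be imposed on the components. A stationary lattice on the line with a random spacing can have a product density, although none of its components is irregular.
\end{rem}

\begin{rem}
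In the setting of Theorem~\ref{thm:LF}, suppose that $\E\xi(Q_0)^3<\infty$. Inserting \eqref{var} into the inequality \eqref{CS} below shows that the conditional law of $S_T(X_T)/\sqrt{V_T}$ is a.s.\ within Kolmogorov distance $O(\sigma_T^{-3}\E|X_T|^3/\sqrt v)$ of $\NN(0,1)$. This is the order of the Berry--Esseen bound for independent summands.
\end{rem}

\section{Application to threshold exceedances}\label{sec:exc}

Let $Y$ have range $h$, let $f$ be measurable, and let $u_T$ be thresholds with $p_T=\P(f(Y)>u_T)>0$. Let $\zeta_T$ have the law of $f(Y)-u_T$ given $f(Y)>u_T$. We assume that the mean excess $e_T=\E\zeta_T$ is finite, and we put
\[
J_T=\1_{f(Y)>u_T},\qquad X_T=(f(Y)-u_T-e_T)J_T,\qquad \kappa_T=vp_T .
\]
The estimator $\hat e_T=S_T((f(Y)-u_T)J_T)/S_T(J_T)$ satisfies $\hat e_T-e_T=S_T(X_T)/S_T(J_T)$ whenever $S_T(J_T)>0$. For the second-order weights in \eqref{weights}, $S_T(X_T)$ and $S_T(J_T)$ are the quantities $\hat\alpha^*_{f_{u_T}}$ and $\hat\alpha_{f_{\mathrm{cond},u_T}}$ of \cite{MSZ}. Thus \eqref{levy} is the exact condition for conditional asymptotic normality of $\hat\alpha^*_{f_{u_T}}$.

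\begin{cor}\label{cor:exc}
Let $\xi$ be as in Proposition~\ref{prop:nonerg}.
\begin{enumerate}[(a)]
\item If \eqref{levy} holds, then $\kappa_T\to\infty$. With $\hat X_T=(f(Y)-u_T-\hat e_T)J_T$, we then have, under almost every $\P_\xi$,
\[
(\hat e_T-e_T)\,S_T(J_T)\big/\sqrt{\hat V_T(\hat X_T)}\ \Rightarrow\ \NN(0,1).
\]
\item Suppose that $0<\Var\zeta_T<\infty$ and that the variables $(\zeta_T-e_T)^2/\Var\zeta_T$ are uniformly integrable. Then \eqref{levy} holds for some $b_T$ if and only if $\kappa_T\to\infty$.
\item For a fixed threshold and $T=1,2,\dots$, condition \eqref{levy} holds for some $b_T$ if and only if the excess is non-degenerate and in the domain of attraction of the normal law.
\end{enumerate}
\end{cor}
\begin{proof}
(a) Put $Z=X_T/b_T$. For every $\eps\in(0,1)$ we have $\eps^2\kappa_T\ge v\E[Z^2;|Z|\le\eps]\to1$, so $\kappa_T\to\infty$. For the rest we may assume that $\xi$ is ergodic. The conditional mean of $S_T(J_T)$ is $p_T\xi(W)\sim\lambda\kappa_T$, and its conditional variance is $O(\kappa_T)$ by \eqref{upper} below. Hence
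\begin{align}
S_T(J_T)/(\lambda\kappa_T)\to1\quad\text{in $\P_\xi$-probability}. \label{count}
\end{align}
By Theorem~\ref{thm:main}, $\Delta=(\hat e_T-e_T)/b_T$ is $O_P(1/\kappa_T)$. With probability tending to one, $Z$ agrees with $\bar Z=Z\1_{|Z|\le1}$ on $\Lambda\cap W$. In that case,
\[
|\hat V_T(Z-\Delta J_T)-\hat V_T(Z)|\le2|\Delta|\sum w(s)w(t)|\bar Z(s)|J_T(t)+\Delta^2\sum w(s)w(t)J_T(t),
\]
where the sums run over $s,t\in W$ with $|s-t|\le h$. Since $\sum w(s)w(t)=O(v)$, the Cauchy--Schwarz inequality shows that the first sum has mean $O(\sqrt{\kappa_T})$. The second has mean $O(\kappa_T)$. So the right-hand side tends to zero in probability. As $\hat V_T(Z)$ is bounded away from zero in probability (Lemma~\ref{lem:normal} and \eqref{var}), the claim follows from Theorem~\ref{thm:main}(b).

(b) Condition (i) of Theorem~\ref{thm:LF} reads
\[
\E\bigl[(\zeta_T-e_T)^2;\,(\zeta_T-e_T)^2>\eps^2\kappa_T\Var\zeta_T\bigr]\big/\Var\zeta_T\to0 .
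\]
It holds if $\kappa_T\to\infty$, and it implies \eqref{levy} with $b_T=\sigma_T\sqrt v$. The converse is part of (a).

(c) For a fixed centered law, \eqref{levy} says that the truncated second moment is slowly varying and not identically zero \cite[Sec.~XVII.5]{Feller}. The truncated second moments of $X_T$ and of the centered excess differ by a constant factor.
\end{proof}

We next turn to the normalization used in \cite{MSZ}. Irregularity is not needed here.

\begin{cor}\label{cor:MSZ}
Let $\xi$ be ergodic, let $\kappa_T\to\infty$, and let $(\zeta_T-e_T)^2$ be uniformly integrable. Put $s_T=\Var_\xi S_T(X_T)/(\lambda\kappa_T)$. For $s\ge0$, the unconditional convergence
\begin{align}
S_T(X_T)\big/\sqrt{S_T(J_T)}\ \Rightarrow\ \NN(0,s) \label{MSZ}
\end{align}
holds if and only if $s_T\to s$ in probability. In particular, suppose that $\rho_T(x)=\Cov(X_T(0),X_T(x))/p_T$ converges $\gamma$-a.e.\ to a function $\rho$. Then \eqref{MSZ} holds with $s=\lambda^{-1}\int\rho\,d\gamma$.
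\end{cor}
\begin{proof}
Apply Lemma~\ref{lem:normal}(c) to $X_T/\sqrt{\lambda\kappa_T}$. Together with \eqref{count}, it shows that the characteristic function of the left-hand side of \eqref{MSZ} is $\E e^{-\theta^2s_T/2}+o(1)$. The continuity theorem for Laplace transforms gives the first claim.

We have $\lambda s_T=v^{-1}\sum_{t,t'\in W}w(t)w(t')\rho_T(t'-t)$. The $\rho_T$ are uniformly bounded and vanish outside $B_h$. Replacing $\rho_T$ by $\rho$ therefore causes an $L^1$-error of at most $\int|\rho_T-\rho|\,d\gamma\to0$. Now \eqref{pairs} applies.
\end{proof}

\begin{rem}
The hypotheses of \cite{MSZ} imply those in the first sentence of Corollary~\ref{cor:MSZ}. The minimum distance gives Condition~\ref{cond:w}, and the fourth moments give uniform integrability. The threshold condition there reads
\begin{align}
\bigl(\xi([0,T])-\lambda T\bigr)/\kappa_T\to0\quad\text{a.s.}, \label{rate}
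\end{align}
with $T$ real, $p_T$ non-increasing and $\xi$ integer-valued. Suppose that $\kappa_{T_n}$ were bounded for some $T_n\to\infty$. Then $\kappa_T$ would be bounded on $\bigcup_n[T_n,2T_n]$, and $\xi([0,T])-\lambda T$ would tend to zero on this set, which is impossible.

Condition \eqref{rate} is usually much stronger than $\kappa_T\to\infty$. If $\xi([0,T])$ obeys a non-degenerate CLT at scale $\sqrt T$, it forces $\kappa_T/\sqrt T\to\infty$.
\end{rem}

The theorem in \cite{MSZ} asserts \eqref{MSZ} with $s=\lim\E s_T$. Its hypotheses do not ensure that $s_T$ concentrates, as the following example shows. The proof is in Appendix~\ref{app:C}.

\begin{ex}\label{ex:counter}
There is an ergodic MPP on $\R$, with minimum distance $1$ and marks from a field of range $2$, that has the following properties for suitable thresholds. The first four moments of $\zeta_T$ converge, \eqref{rate} holds, and $\E s_T\to\frac12$. Nevertheless,
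\[
S_T(X_T)\big/\sqrt{S_T(J_T)}\ \Rightarrow\ \bigl(\tfrac12+\tfrac14\cos\Theta\bigr)^{1/2}N,
\]
where $\Theta$ is uniform on $[0,2\pi]$ and $N\sim\NN(0,1)$ is independent of $\Theta$. This limit is not normal. The pattern is irregular, and the statistic in Corollary~\ref{cor:exc}(a) does converge to $\NN(0,1)$.
\end{ex}

\section{Discussion}\label{sec:disc}

For an irregular pattern, dependence of finite range changes the scale of a weighted mark sum by at most a bounded factor. It has no influence on whether the sum is asymptotically normal. For exceedances with uniformly integrable standardized squares, the only restriction on the threshold is that the expected number of exceedances diverges. The confidence intervals from Corollary~\ref{cor:exc} need a single realization and an upper bound for the range, even when the pattern is not ergodic.

Three features of the CLT in \cite{MSZ} are retained: the range is finite, the field is independent of the locations, and $f$ depends on one mark only. Our proof of necessity uses all three. We also do not claim that \eqref{levy} is necessary for the convergence of the studentized statistic.

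\appendix

\section{Ergodic theory and local deconvolution}\label{app:A}

Let $\xi$ be ergodic. We use the pointwise ergodic theorem in the following form \cite[Sec.~12.2]{DV}. If a random measure of finite intensity is a shift-equivariant function of $\xi$, then its mass per unit volume converges a.s.\ to the intensity along any increasing sequence of cubes whose sides tend to infinity.

Put $M_k=\xi(Q_k)^2+\#(\Lambda\cap Q_k)$. Sums over $k$ run over $\Z^d\cap W$. For $x\in Q_k$ we have $M_k\le\xi(x+B_1)^2+\#(\Lambda\cap(x+B_1))$. Integrating over $x$ and applying the ergodic theorem gives, a.s.\ and with a non-random $C_0$,
\begin{align}
\frac{\xi(W)}v\to\lambda,\qquad \limsup_T\frac1v\sum_kM_k<C_0,\qquad \lim_{K\to\infty}\limsup_T\frac1v\sum_kM_k\1_{M_k>K}=0. \label{erg}
\end{align}
In particular, $\max_kM_k=o(v)$. For each bounded Borel function $\rho$ vanishing outside some $B_h$, we also have
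\begin{align}
\frac1v\sum_{s,t\in W}w(s)w(t)\rho(t-s)\to\int\rho\,d\gamma\quad\text{a.s.} \label{pairs}
\end{align}
Indeed, for $\rho\ge0$ the sum lies between the masses that $\sum_{s,t}w(s)w(t)\rho(t-s)\delta_s$ gives to $[h,T-h]^d$ and to $W$.

The next lemma is the counting argument with F{\o}lner sets that goes back to Tamari \cite{Tamari}. The comparison of dimensions in Proposition~\ref{prop:sep} resembles the proof of the Garden of Eden theorem for linear cellular automata \cite{CC}.

\begin{lem}\label{lem:count}
Let $D\subset\R^d$ be finite, and let $E_1,E_2$ be bounded Borel sets with $\nu(E_1)>4\nu(E_2)$. Then there is a finite $F\subset E_1$ with $\#F>2\,\#((F+D)\cap E_2)$.
\end{lem}
\begin{proof}
The group generated by $D$ is isomorphic to some $\Z^r$. A large cube $F_0$ in it satisfies $\#(F_0+D)\le2\#F_0$. The integral of
\[
\#\bigl((F_0+y)\cap E_1\bigr)-2\,\#\bigl((F_0+y+D)\cap E_2\bigr)
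\]
over $y\in\R^d$ is at least $\#F_0\,(\nu(E_1)-4\nu(E_2))>0$. Take $F=(F_0+y)\cap E_1$ for some $y$ at which the integrand is positive.
\end{proof}

\begin{lem}\label{lem:unique}
Let $\varphi\not\equiv0$ be an arbitrary real function vanishing outside $B_h$. Let $\eta$ be a function with locally finite support such that
\begin{align}
\sum_y\varphi(y)\eta(s+y)=0\quad\text{for all }s\in\R^d. \label{ann}
\end{align}
\begin{enumerate}[(a)]
\item If $\eta$ vanishes on $B_{L+2h}\setminus B_L$, then it vanishes on $B_L$.
\item If $d=1$ and $\eta$ vanishes on an interval $[x,x+2h]$, then $\eta\equiv0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Every cube $s+B_h$ that meets $B_L$ lies in $B_{L+2h}$. So $\eta_0=\eta\1_{B_L}$ also satisfies \eqref{ann}. Suppose that $\eta_0\not\equiv0$. Choose a linear form $\chi$, a point $t_0\in\supp\eta_0$ and $\delta>0$ such that $\chi(t)\le\chi(t_0)-\delta$ for all other $t\in\supp\eta_0$. Choose $y_0$ with $\varphi(y_0)\ne0$ and $\chi(y_0)<\inf\{\chi(y):\varphi(y)\ne0\}+\delta$. For $s=t_0-y_0$, the sum in \eqref{ann} for $\eta_0$ has exactly one non-zero term, a contradiction.

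(b) Apply the same argument to $\eta\1_{(-\infty,x)}$ with $\chi(t)=t$, and to $\eta\1_{(x+2h,\infty)}$ with $\chi(t)=-t$.
\end{proof}

\begin{prop}[Local deconvolution]\label{prop:sep}
Let $\xi$ be irregular and $h\in\Nb$. For almost every realization there are finitely many $s_j\in\R^d$ and $a_j\in\R$ such that
\begin{align}
\sum_ja_j\,w(s_j+y)=\1_{y=0}\quad\text{for all }y\in B_h. \label{sep}
\end{align}
\end{prop}
\begin{proof}
Fix $L$ with $\nu(B_L)>4\nu(B_{L+2h}\setminus B_L)$, and put
\[
\gamma_n(x)=\nu(B_n)^{-1}\sum_{t\in B_n}w(t)w(t+x).
\]
For each bounded Borel set $E$, the ergodic theorem gives $\sum_{x\in E}\gamma_n(x)\to\gamma(E)$ a.s. For any $\eps>0$, the cube $B_{2L}$ has a finite partition into singletons and Borel sets of $\gamma$-measure less than $\eps$. Hence $\gamma_n(x)\to\gamma(\{x\})$ uniformly on $B_{2L}$, a.s. Since the total masses on $B_{2L}$ stay bounded,
\begin{align}
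\Delta_n:=\sum_{x\in B_{2L}}\bigl(\gamma_n(x)-\gamma(\{x\})\bigr)^2\to0\quad\text{a.s.} \label{l2}
\end{align}

Take a realization that satisfies \eqref{l2}, and suppose that \eqref{sep} has no solution. On the space of finitely supported functions on $B_h$, there is then a linear functional that vanishes on all restrictions $w(s+\cdot)|_{B_h}$ but not on $\1_{\{0\}}$. It is given by a function $\varphi\not\equiv0$ on $B_h$. Thus $w$ satisfies \eqref{ann}, and so does every finite linear combination of translates of $w$.

Fix $n$ with $\Delta_n<c_L^2/2$. Apply Lemma~\ref{lem:count} with
\[
E_1=B_L,\qquad E_2=B_{L+2h}\setminus B_L,\qquad D=\supp\gamma_n\cap B_{2L+2h}.
\]
For $a\in\R^F$, the function $\eta_a=\sum_{s\in F}a_s\gamma_n(\cdot-s)$ is a finite linear combination of translates of $w$. It vanishes on $E_2\setminus(F+D)$. So the vectors $a$ with $\eta_a=0$ on $E_2$ form a space $\mathcal H$ of dimension greater than $\#F/2$. By Lemma~\ref{lem:unique}(a), $\eta_a$ vanishes on $F$ for $a\in\mathcal H$.

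In terms of the $F\times F$ matrices $\Gamma=(\gamma(\{s'-s\}))_{s',s}$ and $\Gamma_n=(\gamma_n(s'-s))_{s',s}$, this means that $\Gamma_na=0$ on $\mathcal H$. For a unit vector $a\in\mathcal H$, \eqref{irr} gives
\[
c_L\le a^\top\Gamma a\le\|(\Gamma-\Gamma_n)a\|_2 .
\]
Square this and sum over an orthonormal basis of $\mathcal H$. The result is at most the sum of the squared entries of $\Gamma-\Gamma_n$. Hence $c_L^2\,\#F/2\le\#F\,\Delta_n$, a contradiction.
\end{proof}

For $A\in\Nb$, call a site $x\in\R^d$ \emph{$A$-good} if \eqref{sep} has a solution with at most $A$ terms, with all $s_j\in x+B_A$, and with $\sum_j|a_j|\le A$. The event that $0$ is $A$-good is the projection of a Borel set, hence universally measurable. By Proposition~\ref{prop:sep}, its probability exceeds $3/4$ for some $A=A(h)$. Apply the ergodic theorem to a Borel subset of the same probability. It follows that, a.s.,
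\begin{align}
\nu\{x\in W:x\text{ is $A$-good}\}\ge 3v/4\quad\text{for all large }T. \label{good}
\end{align}
We call a realization \emph{typical} if it satisfies \eqref{erg}, and \eqref{good} for every $h$.

We also need a packing bound. Put $c_1=\frac12(4A+2h)^{-d}$. Every subset of $W$ of volume at least $v/2$ contains at least $c_1v$ points at mutual distances greater than $2A+h$. This follows by taking a maximal set of such points.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:LF}}\label{app:B}

Unless stated otherwise, a realization satisfying \eqref{erg} is fixed, $T$ is large, and the subscript $\xi$ is omitted. All fields have range $h$. The arguments apply along any subsequence of $T$.

For a field $Z$, put $\bar Z=Z\1_{|Z|\le1}$ and $U_k=\sum_{t\in Q_k\cap W}w(t)Z(t)$. The family $(U_k)$ is $h$-dependent on $\Z^d$, and $\Var U_k\le M_k\Var Z$. So for every index set $\mathcal J$,
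\begin{align}
\Var\sum_{k\in\mathcal J}U_k\le(2h+1)^d\,\Var Z\sum_{k\in\mathcal J}M_k . \label{upper}
\end{align}
We use the following result of Chen and Shao \cite[Thm.~2.6]{CS}. For a finite, centered, $h$-dependent family $(U_k')$ on $\Z^d$ whose sum has variance $\sigma^2>0$,
\begin{align}
\sup_x\Bigl|\P\Bigl(\sum_kU'_k\le\sigma x\Bigr)-\P(N\le x)\Bigr|\le C(h,d)\,\sigma^{-3}\sum_k\E|U_k'|^3, \label{CS}
\end{align}
where $N\sim\NN(0,1)$.

\begin{lem}\label{lem:normal}
Let the array $(Z_T)$ satisfy
\begin{align}
v\,\E\min(1,Z_T^2)&=O(1), \label{T1}\\
v\,\P(|Z_T|>\eps)&\to0\quad\text{for all }\eps>0. \label{T2}
\end{align}
Put $\mu_T=\xi(W)\E\bar Z_T$ and $\tau_T^2=\Var S_T(\bar Z_T)$.
\begin{enumerate}[(a)]
\item $\tau_T$ is bounded, and $\E e^{i\theta(S_T(Z_T)-\mu_T)}-e^{-\theta^2\tau_T^2/2}\to0$ for all $\theta$.
\item If $\mu_T\to0$, then $\hat V_T(Z_T)-\tau_T^2\to0$ in probability.
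\item Conditions \eqref{T1} and \eqref{T2} hold if $\E Z_T=0$, $v\E Z_T^2=O(1)$ and $v\E[Z_T^2;|Z_T|>\eps]\to0$ for all $\eps>0$. In this case $\mu_T\to0$ and $\tau_T^2-\Var S_T(Z_T)\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
Boundedness of $\tau_T$ follows from \eqref{upper}. Choose $\eps_T\to0$ with $v\P(|Z_T|>\eps_T)\to0$. Replace $Z_T$ by $Z_T\1_{|Z_T|\le\eps_T}$. With probability tending to one, this changes no value on $\Lambda\cap W$. It changes $\mu_T$ by $o(1)$, and by \eqref{upper} it changes $\tau_T$ by $o(1)$. So in (a) and (b) we may assume that $|Z_T|\le\eps_T$ and $\E Z_T^2=O(1/v)$. Call $k$ \emph{heavy} if $M_k>1/\eps_T$. By \eqref{erg}, the heavy $M_k$ sum to $o(v)$.

(a) By \eqref{upper}, the sum of the heavy $U_k$ has variance $o(1)$. The other $U_k$ satisfy $|U_k|\le\sqrt{\eps_T}$, so for them
\[
\sum\E|U_k-\E U_k|^3\le2\sqrt{\eps_T}\sum\Var U_k\to0 .
\]
Along a subsequence on which $\tau_T$ converges, apply \eqref{CS} if the limit is positive, and Chebyshev's inequality if it is zero.

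(b) We have $\E\hat V_T(Z_T)=\tau_T^2+O(v)(\E Z_T)^2=\tau_T^2+o(1)$. Write $\hat V_T(Z_T)=\sum_{|k-l|\le h}D_{kl}$, where $D_{kl}$ collects the terms with $s\in Q_k$ and $t\in Q_l$. Then $\E|D_{kl}|\le\max(M_k,M_l)\E Z_T^2$. So the pairs with a heavy index contribute $o(1)$ in $L^1$. Each remaining $D_{kl}$ is at most $\eps_T$ in absolute value and is independent of all but a bounded number of the others. Their sum therefore has variance $O(\eps_T\sum\E|D_{kl}|)=O(\eps_T)$.

(c) The two conditions follow from Markov's inequality. Further, $v|\E\bar Z_T|$ and $v\Var(Z_T-\bar Z_T)$ are both at most $v\E[Z_T^2;|Z_T|>1]\to0$. Now use \eqref{upper}.
\end{proof}

The next lemma turns \eqref{sep} into lower bounds. The site $x'$ in it need not be a point of the pattern. A field $Z$ is \emph{symmetric} if $Z$ and $-Z$ have the same finite-dimensional laws.

\begin{lem}\label{lem:local}
Let $x$ be $A$-good, let $E\supset x+B_{A+h}$ be bounded, and put $U=\sum_{t\in E}w(t)Z(t)$.
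\begin{enumerate}[(a)]
\item If $Z$ is square-integrable, there is $x'\in x+B_A$ with $|\Cov(Z(x'),U)|\ge A^{-1}\Var Z$.
\item If $Z$ is symmetric and $\eps>0$, there is $x'\in x+B_A$ with
\[
\P\bigl(|Z(x')|>A\eps,\ |U|>\eps\bigr)\ge(2A)^{-1}\P(|Z|>A\eps).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Put $U^{(j)}=\sum_{t\in E}w(t)Z(t-s_j)$. By stationarity, $(Z(0),U^{(j)})$ has the law of $(Z(s_j),U)$. Since $s_j+B_h\subset E$, \eqref{sep} gives
\[
\sum_ja_jU^{(j)}=Z(0)+R,
\]
where $R$ is a finite linear combination of values $Z(y)$ with $|y|>h$. So $R$ is independent of $Z(0)$.

(a) We obtain $\sum_ja_j\Cov(Z(s_j),U)=\Var Z$. Since $\sum_j|a_j|\le A$, one of the $s_j$ can serve as $x'$.

(b) As $R$ is symmetric, the event $\{|Z(0)|>A\eps,\ RZ(0)\ge0\}$ has probability at least $\frac12\P(|Z|>A\eps)$. On this event, one of the at most $A$ variables $|U^{(j)}|$ exceeds $\eps$. Again one of the $s_j$ can serve as $x'$.
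\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The upper bound follows from \eqref{upper} and \eqref{erg}. For a typical realization and large $T$, the good sites $x$ with $x+B_{A+h}\subset W$ have volume at least $v/2$. Choose at least $c_1v$ of them at mutual distances greater than $2A+h$. Let $x_i'$ be the sites provided by Lemma~\ref{lem:local}(a) with $E=W$. The $Z(x_i')$ are independent. If $\Var Z>0$, Bessel's inequality gives
\[
\Var S_T(Z)\ge\sum_i\frac{\Cov(Z(x_i'),S_T(Z))^2}{\Var Z}\ge c_1A^{-2}\,v\Var Z.\qedhere
\]
\end{proof}

For necessity we use blocks of fixed size. Let $\ell>h$ be an integer and $o\in\{0,\dots,\ell-1\}^d$. Call $Q_k$ a \emph{corridor cube} if $(k_i-o_i)\bmod\ell<h$ for some $i$. Averaging over $o$ shows that, for some $o=o(T)$, the $M_k$ of the corridor cubes sum to at most $C_0dhv/\ell$. The other cubes form \emph{blocks} of side $\ell-h$, which we intersect with $W$. This gives
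\begin{align}
S_T(Z)=\sum_jH_j+R, \label{blocks}
\end{align}
where the block sums $H_j$ are independent and $R$ is the sum over the corridor cubes.

\begin{lem}\label{lem:jumps}
Let the realization be typical. Let $(Z_T)$ be an array of symmetric fields that satisfies \eqref{T1}. If $S_T(Z_T)\Rightarrow\NN(0,\sigma^2)$ for some $\sigma\ge0$, then \eqref{T2} holds.
\end{lem}
\begin{proof}
Fix $\eps>0$. Constants $C$ may depend on $\eps$, but not on $\ell$ or $T$. We bound $\sum_j\P(|H_j|>\eps)$ from above and from below.

Let $U$ be the sum of the $U_k$ over a set of cubes with $\sum M_k\le\delta v$, where $\delta\le1$. Outside an event of probability $C\delta$, it equals the corresponding sum for $\bar Z_T$. That sum is centered and has variance at most $C\delta$. Hence $\E|e^{i\theta U}-1|\le C\sqrt\delta$ for $|\theta|\le4/\eps$.

We apply this to each $H_j$ and to $R$. Since $\max_kM_k=o(v)$, the real characteristic functions $\phi_j(\theta)=\E\cos\theta H_j$ tend to one uniformly in $j$. Moreover,
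\[
\Bigl|\prod_j\phi_j(\theta)-e^{-\sigma^2\theta^2/2}\Bigr|\le C\ell^{-1/2}+o(1).
\]
Both statements are uniform in $|\theta|\le4/\eps$. For large $\ell$ we can take logarithms. So $\psi(\theta)=\sum_j(1-\phi_j(\theta))$ differs from $\sigma^2\theta^2/2$ by at most $C\ell^{-1/2}+o(1)$. It follows that
\[
2\sum_j\E(1-\cos\theta H_j)^2=4\psi(\theta)-\psi(2\theta)\le C\ell^{-1/2}+o(1),\qquad0\le\theta\le2/\eps .
\]
If $|x|>\eps$, the average of $1-\cos\theta x$ over $\theta\in[0,2/\eps]$ is at least $1/2$. The average of its square is then at least $1/4$. Therefore
\begin{align}
\limsup_T\sum_j\P(|H_j|>\eps)\le C\ell^{-1/2}. \label{fewjumps}
\end{align}

The sites $x\in W$ for which $x+B_{A+h}$ does not lie in a single block have volume at most $(d(2A+3h)/\ell+o(1))v$. For large $\ell$ and $T$ this is less than $v/4$. By \eqref{good}, we can choose at least $c_1v$ good sites outside this set, at mutual distances greater than $2A+h$. Let $n_j\le\ell^d$ of them lie in block $j$.

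Apply Lemma~\ref{lem:local}(b) to each chosen site, with $E$ its block. The resulting events $\{|Z_T(x_i')|>A\eps\}$ are independent and have probability $q=\P(|Z_T|>A\eps)$. By Bonferroni's inequality,
\[
\P(|H_j|>\eps)\ge\frac{n_jq}{2A}-n_j^2q^2\ge n_jq\Bigl(\frac1{2A}-\ell^dq\Bigr).
\]
By \eqref{T1}, $q\to0$. Summing over $j$ and using \eqref{fewjumps} gives $\limsup_Tvq\le2AC/(c_1\sqrt\ell)$. Now let $\ell\to\infty$. Since $\eps$ was arbitrary, \eqref{T2} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Assume (i) and take a typical realization. The array $Z_T=X_T/b_T$ satisfies \eqref{T1} and \eqref{T2}, with $\mu_T\to0$ and $v\Var\bar Z_T\to1$. By \eqref{var}, $\tau_T$ is eventually bounded away from $0$ and $\infty$. Lemma~\ref{lem:normal} gives (ii) with $\beta_T=b_T\tau_T$, and it gives the studentized limit. By convergence of types, any other admissible $\beta_T$ is asymptotic to this one. Clearly (ii) implies (iii).

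Assume (iii). Fix a typical realization for which the $\beta_T$ exist, and put $Z_T=X_T/\beta_T$. Let $Z_T^*$ be the difference of two independent copies of $Z_T$. It is symmetric of range $h$, and $S_T(Z_T^*)\Rightarrow\NN(0,2)$.

\emph{Step 1: $K_T=v\E\min(1,(Z_T^*)^2)$ is bounded.} Otherwise $K_T\to\infty$ along a subsequence. By continuity there are $r_T\ge1$ such that $Z_T^\circ=Z_T^*/r_T$ satisfies $v\E\min(1,(Z_T^\circ)^2)=1$. The left-hand side is at least $K_T/r_T^2$, so $r_T\to\infty$. Hence $S_T(Z_T^\circ)\to0$ in probability. Lemma~\ref{lem:jumps} with $\sigma=0$ gives \eqref{T2} for $Z_T^\circ$, and so $v\Var\bar Z_T^\circ\to1$. By \eqref{var} and Lemma~\ref{lem:normal}(a), every limit law of $S_T(Z_T^\circ)$ is a non-degenerate normal law. This is a contradiction.

\emph{Step 2: $Z_T$ satisfies \eqref{T1} and \eqref{T2}.} By Step~1 and Lemma~\ref{lem:jumps}, $Z_T^*$ satisfies both conditions. Let $m_T$ be a median of $Z_T(0)$, and put $Z_T'=Z_T-m_T$. The symmetrization inequality $\P(|Z_T'|>x)\le2\P(|Z_T^*|>x)$ shows that $Z_T'$ satisfies both as well. By Lemma~\ref{lem:normal}(a), the variables
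\[
S_T(Z_T)-\xi(W)\bigl(m_T+\E\bar Z_T'\bigr)
\]
are tight. Since the $S_T(Z_T)$ are tight, $m_T+\E\bar Z_T'=O(1/v)$. By \eqref{T1} and the Cauchy--Schwarz inequality, $\E\bar Z_T'=O(v^{-1/2})$. Thus $m_T=O(v^{-1/2})$, and both conditions pass from $Z_T'$ to $Z_T$.

\emph{Step 3.} Lemma~\ref{lem:normal}(a) now applies to $Z_T$. Since $S_T(Z_T)\Rightarrow\NN(0,1)$, it yields
\begin{align}
\mu_T\to0,\qquad\tau_T\to1. \label{mutau}
\end{align}
Hence $v\E\bar Z_T\to0$. The numbers $r_T'=(v\E\bar Z_T^2)^{1/2}$ are bounded above by \eqref{T1}, and away from zero by \eqref{upper}. By \eqref{T2}, moving the truncation level from $1$ to $r_T'$ changes the first two truncated moments by $o(1/v)$. So \eqref{levy} holds with $b_T=r_T'\beta_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Here $\xi$ is random. There is $L$ such that, for every $j\in\Nb$, the left-hand side of \eqref{irr} is less than $j^{-4}$ for some $F\subset B_L$ and some unit vector $a$. Let $\eta$ be a centered Gaussian field with covariance $\prod_i(1-|x_i|/\delta)_+$, where $\delta\le1$. Put $G_j(t)=\sum_sa_s\eta(t+s)$. This field has range $h=2L+1$, and it has variance one for small $\delta$.

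As $\delta\to0$, the $\gamma$-integral of its covariance tends to the left-hand side of \eqref{irr}, by dominated convergence. For a suitable $\delta$, \eqref{pairs} therefore gives
\[
\lim_Tv^{-1}\Var_\xi S_T(G_j)<j^{-4}\quad\text{a.s.}
\]
So the lower bound in \eqref{var} fails.

Choose $T_j\uparrow\infty$ such that, with probability at least $1-2^{-j}$, we have $\Var_\xi S_T(G_j)\le j^{-4}v$ for all $T\ge T_j$. Let $\Psi_T$ be an independent Poisson process of intensity $1/v$. For $T_j\le T<T_{j+1}$, put
\[
X_T(t)=G_j(t)+j^{-1}\sqrt v\,\bigl(\Psi_T(t+B_1)-2^d/v\bigr).
\]
The first term is standard normal, and the second is centered with variance $2^d/j^2\to0$. So Lindeberg's condition holds, and \eqref{levy} holds with $b_T=\sqrt v$.

By the Borel--Cantelli lemma, $jS_T(G_j)/\sqrt v\to0$ in $\P_\xi$-probability, for almost every $\xi$. Up to this term and the constant $2^d\xi(W)/v$, the variable $jS_T(X_T)/\sqrt v$ equals $\sum_{x\in\Psi_T}\xi(W\cap(x+B_1))$. The logarithm of the conditional characteristic function of this sum is
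\[
\frac1v\int\bigl(e^{i\theta\xi(W\cap(x+B_1))}-1\bigr)\,dx\ \longrightarrow\ \E e^{i\theta\xi(B_1)}-1 .
\]
By the ergodic theorem, the convergence holds a.s.\ for all rational $\theta$. The left-hand sides are uniformly Lipschitz in $\theta$, so it holds for all $\theta$. The limit law is compound Poisson and non-degenerate. By convergence of types, no affine normalization of $S_T(X_T)$ converges to $\NN(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LF}]
Lemma~\ref{lem:normal}(c) for $X_T/(\sigma_T\sqrt v)$, together with \eqref{var}, shows that (i) implies (ii). By dominated convergence, (ii) implies (iii).

Assume (iii). Let $\Pi_T$ be the conditional law of $S_T(X_T)/\sqrt{V_T}$. It is a random element of the weakly compact set of centered laws with variance at most one.

For a typical realization, apply \eqref{blocks} to $Z_T=X_T/\sqrt{V_T}$. By \eqref{var} and \eqref{upper}, $\Var R\le C/\ell$ and $\max_j\Var H_j\to0$. The sums $\sum_jH_j$ are tight row sums of a null array, so their limit laws are infinitely divisible. The class of infinitely divisible laws is weakly closed \cite[Chap.~XVII]{Feller}. Letting $\ell\to\infty$, we see that every limit point of $\Pi_T$ belongs to it. Thus the distance from $\Pi_T$ to this class tends to zero a.s.

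Let $\Pi$ be a subsequential limit in distribution of the random laws $\Pi_T$. Then $\Pi$ is a.s.\ infinitely divisible and centered, and $\E\Pi=\NN(0,1)$ by (iii). The variance of $\Pi$ is at most one and has mean one, so it equals one a.s. The fourth moment of $\Pi$ has mean three, so its fourth cumulant has mean zero. The fourth cumulant of an infinitely divisible law is the fourth moment of its L\'evy measure. Hence the L\'evy measure vanishes, and $\Pi=\NN(0,1)$ a.s.

It follows that $\Pi_T\to\NN(0,1)$ in probability. So every subsequence has a further subsequence along which $S_T(Z_T)\Rightarrow\NN(0,1)$ for some typical realization. It suffices to prove (i) along it.

By the proof of Theorem~\ref{thm:main}(b), $Z_T$ satisfies \eqref{T2} and \eqref{mutau}. So $S_T(Z_T)$ and $S_T(\bar Z_T)-\mu_T$ differ by $o_P(1)$. Both converge to $\NN(0,1)$ together with their second moments. Their squares are therefore uniformly integrable, and their difference tends to zero in $L^2$.

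The lower bound in \eqref{var}, applied to $Z_T-\bar Z_T$, gives $v\Var(Z_T-\bar Z_T)\to0$. Also $v\E(Z_T-\bar Z_T)=-v\E\bar Z_T\to0$. Hence $v\E[Z_T^2;|Z_T|>1]\to0$. By \eqref{T2}, the level $1$ can be replaced by any $\eps>0$. Since $V_T$ is of exact order $v\sigma_T^2$, this is (i).
\end{proof}

\section{Proofs of Proposition \ref{prop:line} and Example \ref{ex:counter}}\label{app:C}

\begin{proof}[Proof of Proposition \ref{prop:line}]
Call a realization \emph{generic} if its translates meet every vaguely open set of positive probability. By ergodicity, and because the topology has a countable base, almost every realization is generic. For a finite set $F$ and $a\in\R^F$, the identity
\begin{align}
\sum_{s\in F}a_s\,w(y-s)=0\quad\text{for all }y\in\R \label{rec}
\end{align}
defines a closed, shift-invariant set of measures. So if it holds for one generic realization, it holds a.s.

Suppose that $w$ is a.s.\ a finite sum of periodic functions. A generic realization is then annihilated by a product of difference operators. Hence \eqref{rec} holds a.s.\ for some fixed $a\ne0$. Put $y=t+s'$, multiply by $w(t)$, sum over $t\in Q_0$ and take expectations. This gives $\sum_sa_s\gamma(\{s'-s\})=0$, so \eqref{irr} fails.

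Now suppose that $\xi$ is not irregular. By Theorem~\ref{thm:main}(c), the lower bound in \eqref{var} fails for some $h$. Its proof used irregularity only through the a.s.\ solvability of \eqref{sep}. So for some generic realization \eqref{sep} has no solution, and $w$ satisfies \eqref{ann} for some $\varphi$.

Apply Lemma~\ref{lem:count} with $E_1=[0,9h]$, $E_2=[0,2h]$ and $D=\Lambda\cap[-9h,2h]$. Requiring the identity in \eqref{rec} for $y\in E_2$ imposes fewer than $\#F$ linear equations, so there is a solution $a\ne0$. By Lemma~\ref{lem:unique}(b), the identity holds for all $y$. Hence \eqref{rec} holds a.s.

Let $\mathbb G$ be the countable group generated by $F$. Equation \eqref{rec} has the form \eqref{ann} with $9h$ in place of $h$. By Lemma~\ref{lem:unique}(b), a solution with locally finite support is determined by its values on $[0,18h]$. The restriction of $w$ to a coset of $\mathbb G$ is again a solution. So every coset that meets $\Lambda$ meets $\Lambda\cap[0,18h]$, and there are only finitely many such cosets.

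Let $\mathcal S\subset\R^{\mathbb G}$ be the space of solutions with locally finite support in $\mathbb G$. Each element is determined by finitely many non-zero values on $\mathbb G\cap[0,18h]$. So $\mathcal S$ is a countable union of finite-dimensional subspaces, and it has only countably many integer-valued elements.

For $t\in\Lambda$ put $w^t=w(t+\cdot)\1_{\mathbb G}\in\mathcal S$. For a Borel set $\mathcal V\subset\mathcal S$, the point process $\{t\in\Lambda:w^t\in\mathcal V\}$ is stationary. Hence it is a.s.\ empty or infinite. If it is infinite, two of its points differ by some $g\in\mathbb G\setminus\{0\}$.

If $w$ is integer-valued, apply this to the countably many integer-valued singletons. It shows that a.s.\ every $w^t$ is periodic. So $w$ is a finite sum of periodic functions.

In general, let $\mathcal S'$ consist of those elements of $\mathcal S$ whose support meets infinitely many cosets of $g\Z$ for every $g\in\mathbb G\setminus\{0\}$. Call a finite-dimensional subspace $\mathcal V\subset\mathcal S$ \emph{hit} if, with positive probability, some $w^t$ lies in $\mathcal V\cap\mathcal S'$. It suffices to show that no subspace is hit.

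Suppose that $\mathcal V$ is hit and has minimal dimension. By the recurrence just noted and the countability of $\mathbb G$, there is $g\ne0$ such that $\{\eta\in\mathcal V:\eta(g+\cdot)\in\mathcal V\}$ is hit. By minimality, the shift by $g$ maps $\mathcal V$ into itself, hence onto itself. The union of the supports of the elements of $\mathcal V$ is then locally finite and $g$-periodic. So $\mathcal V\cap\mathcal S'$ is empty, a contradiction.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:counter}]
\emph{The locations.} Let $\omega$ be irrational, and write $\langle x\rangle$ for the fractional part of $x$. Take the stationary point process with $t_0\le0<t_1$ and gaps
\[
t_{k+1}-t_k=1+\langle\vartheta+k\omega\rangle ,
\]
obtained by suspending the rotation by $\omega$. It is ergodic, and $\vartheta$ has the density $\frac23(1+\vartheta)$ on $[0,1)$. With $z_i=1$ and $I=[1,2)$, every point has second-order weight one, and $\lambda=2/3$.

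For $m\ge1$, the difference $t_{k+m}-t_k$ is piecewise linear in $\vartheta$ with slope $m$. So $\gamma$ has no atom outside the origin, and $\xi$ is irregular. Equidistribution holds uniformly in $\vartheta$. Hence $|T^{-1}\xi([0,T])-\lambda|\le\delta_T$ with non-random $\delta_T\downarrow0$.

\emph{The marks.} Put $\pi_n=1/n!$. Choose integers $n(T)\uparrow\infty$ so slowly that $\delta_T/\pi_{n(T)}\to0$ and $T\pi_{n(T)}\to\infty$. Then choose integers $q_n\to\infty$ such that the distance from $q_n\omega$ to $\Z$, multiplied by $\sup\{T:n(T)\le n\}$, tends to zero.

For each level $n\ge1$, take an independent Poisson process on $\R$ of intensity $\pi_n$. Its points $x$ carry independent uniform phases $\Theta_x$. A point $x$ of level $n$ \emph{covers} the interval $[x,x+2]$, and it contributes there the value
\[
3n+1+\cos\bigl(2\pi q_n(t-x)+\Theta_x\bigr).
\]
Let $Y(t)$ be the largest contribution at $t$, or $0$ if there is none. Then $Y$ has range $2$ and moments of all orders. The MPP is ergodic, being a factor of the product of an ergodic flow and a mixing flow. Take $f(y)=|y|$ and $u_T=3n$, where $n=n(T)$ from now on.

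\emph{The hypotheses.} Almost surely, $Y(0)>3n$ if and only if a point of level at least $n$ covers $0$. Hence $p_T\sim2\pi_n$, which gives \eqref{rate} and $\kappa_T\to\infty$. Let $\mathcal B$ be the event that $0$ is covered by a point of level above $n$, or by at least two points of level $n$. Then
\[
\E\bigl[(1+Y-3n)^4;\mathcal B\bigr]\le3^4(2\pi_n)^2+\sum_{j\ge1}(3j+3)^4\,2\pi_{n+j}=o(\pi_n).
\]
So the first four moments of $\zeta_T$ converge to those of $1+\cos\Theta$. In particular, $e_T\to1$ and Corollary~\ref{cor:exc}(b) applies.

\emph{The limit.} Let $X^\circ(t)$ be the sum of the cosine terms of all points of level $n$ that cover $t$. Outside $\mathcal B$ we have $X_T(0)-X^\circ(0)=(1-e_T)J_T(0)$. On $\mathcal B$, both $X_T(0)$ and $X^\circ(0)$ contribute $o(\pi_n)$ to the second moment. Hence $\E(X_T-X^\circ)^2=o(\pi_n)$. Computing the covariance of $X^\circ$ by Campbell's formula gives
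\[
\rho_T(x)=\tfrac14(2-|x|)_+\cos(2\pi q_nx)+o(1),
\]
uniformly in $x$. There are $O(T)$ pairs of points in $W$ within distance $2$, and only equal or neighboring points contribute to the main term. By the choice of $q_n$,
\[
\cos\bigl(2\pi q_n(t_{k+1}-t_k)\bigr)=\cos(2\pi q_n\vartheta)+o(1)
\]
uniformly in $0\le k\le T+1$. The average of $2-(t_{k+1}-t_k)$ tends to $\frac12$. Therefore
\[
s_T=\tfrac12+\tfrac14\cos(2\pi q_n\vartheta)+o(1).
\]
Since $\vartheta$ has a density, $\langle q_n\vartheta\rangle$ is asymptotically uniform by the Riemann--Lebesgue lemma. So $s_T\Rightarrow\frac12+\frac14\cos\Theta$. The $s_T$ are uniformly bounded, hence $\E s_T\to\frac12$. Finally, by the proof of Corollary~\ref{cor:MSZ}, the statistic has characteristic function $\E e^{-\theta^2s_T/2}+o(1)$. This gives the stated limit.
\end{proof}

\end{document}
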